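\documentclass{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Eb{\overline{\mathbb{E}}}
\def\Sph{\mathbb{S}}
\def\rme{{\rm e}}
\def\eps{\varepsilon}
\def\ph{\varphi}
\def\Ent{{\rm Ent}}
\def\Vf{V_{\rm fix}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bm{\mathbf{m}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\W{\mathcal{W}}
\def\xb{\overline{x}}
\def\rb{\overline{r}}
\def\tb{\overline{\tau}}
\def\vb{\overline{v}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Hydrodynamic limit of a polymer with excluded volume]
{Constrained Langevin dynamics and the hydrodynamic limit of a stretched
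polymer with excluded volume}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the constrained Langevin dynamics, with Fixman's correction, of a
tethered chain of $N$ rigid bonds in $\R^d$. Every pair of beads repels through a
potential whose range is shorter than a bond. The potential may have any
strength, and may be singular when $d\ge3$. There are three results.
(i)~The limiting log-partition function per bond is analytic, with positive
definite Hessian, at every nonzero tension.
(ii)~On the time scale $N^2$, and starting from local equilibrium, the rescaled
chain converges to the solution of a nonlinear parabolic system in which the
tension is the equilibrium mean force. This holds as long as the solution is
classical, has nonzero tension, and does not intersect itself.
(iii)~For a chain pulled from equilibrium along a fixed direction, by a smoothly
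switched positive force, these conditions hold at all times. We deduce the limit
of the dissipated work, and the exponential growth rate in $N$ of the number of
trajectories required by Jarzynski's estimator.
\end{abstract}

\maketitle

\section{Introduction and main results}

Pulling a polymer by one end is a standard way to measure its free energy, both
in experiments and in simulations. The motion of the molecule is usually
interpreted with a continuum model. The chain is viewed as an elastic string in
a viscous medium, and the tension at each point is taken to be the
\emph{equilibrium} mean force at the local extension. In a good solvent, this
mean force must account for the repulsion between monomers, known as excluded
volume. Such a closure goes back to Pincus~\cite{Pincus76,Pincus77}, and it
underlies the physical theory of tension propagation~\cite{RG12,SSW12}.

The closure is an assumption on the microscopic dynamics, and excluded volume
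makes it a strong one. Any two monomers may touch, however far apart they are
along the chain. Forces can then bypass a long loop, and the chain can form
tangles whose lifetime is hard to estimate. The purpose of this paper is to prove
that the closure is correct for a chain under tension.

We work in the framework of Leli\`evre, Rousset and Stoltz~\cite{LRS12}. For a
system of fixed size, they relate the Lagrange multipliers of the constrained
Langevin dynamics to the mean force, and the work of a switching process to free
energy differences. Here the number of constraints tends to infinity, and the
mean force becomes the constitutive law of an evolution far from equilibrium.

\subsection{General setting}

Let $d\ge2$. The mass of a bead, the length of a bond and the thermal energy are
set to~$1$. The bead $q_0=0$ is fixed, the others have positions
$q=(q_1,\dots,q_N)\in\R^{dN}$, and the bonds are $u_i=q_i-q_{i-1}$. The
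configuration space is
\[
\Sigma=\{q \ | \ \xi(q)=0\},\qquad \xi_i(q)=\tfrac12(|u_i|^2-1),\quad 1\le i\le N .
\]
The excluded volume energy is
\[
U_N(q)=\sum_{0\le j<k\le N}\Phi(q_k-q_j).
\]
Throughout the paper, $\Phi$ is radial, nonnegative, and vanishes for
$|x|\ge R_0$, where $0<R_0<1$. We assume moreover one of the following:
\begin{enumerate}
\item[(B)] $\Phi$ is $C^1$ on $\R^d$, with Lipschitz gradient;
\item[(S)] $d\ge3$, $\Phi$ is $C^1$ on $\R^d\setminus\{0\}$, with locally
Lipschitz gradient, and $\Phi(x)\to+\infty$ as $x\to0$.
\end{enumerate}
No smallness is required. Case (S) contains the repulsive Lennard-Jones (WCA)
potential, when its range is less than the bond length.

A force $f\in C^1([0,T];\R^d)$ acts on the last bead. A body force $b(t,x)$, such
as the drag of an imposed flow, acts on all the beads. It is bounded, continuous,
and uniformly Lipschitz in $x$. With friction $\gamma>0$, and time accelerated
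by~$N^2$, the dynamics is
\begin{equation*}
\fbox{$\mathrm{(CL)}\quad
\left\{
\begin{aligned}
dq_i&=N^2p_i\,dt,\\
dp_i&=N^2\Big(-\nabla_{q_i}(U_N+\Vf)+\tfrac1N\, b\big(t,\tfrac{q_i}N\big)
      +\delta_{iN}f(t)-\gamma p_i\Big)dt\\
    &\qquad+N\sqrt{2\gamma}\,dW_i+\nabla_{q_i}\xi\,d\lambda,\\
\xi(q)&=0 .
\end{aligned}\right.$}
\end{equation*}
The $W_i$ are independent Brownian motions, $\lambda\in\R^N$ is the vector of
Lagrange multipliers, and $\Vf=\frac12\ln\det(\nabla\xi^T\nabla\xi)$ is Fixman's
potential~\cite{Fix78}. This is the softly constrained Langevin dynamics
of~\cite[Remark~3.3]{LRS12}. We study the rescaled curve $x^N(t,s)$, $s\in[0,1]$,
which interpolates linearly the values $x^N(t,i/N)=q_i(t)/N$.

\subsection{The free energy of a long chain}

Let $\sigma$ be the uniform probability measure on the unit sphere $\Sph$ of
$\R^d$. For $\tau,r\in\R^d$, set
\begin{equation}\label{eq:psi}
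\begin{gathered}
Z_n(\tau)=\int_{\Sph^n}\rme^{\tau\cdot q_n-U_n}\,d\sigma^{\otimes n},\qquad
\psi(\tau)=\lim_{n\to\infty}\frac1n\ln Z_n(\tau),\\
F(r)=\sup_{\tau\in\R^d}\big(\tau\cdot r-\psi(\tau)\big).
\end{gathered}
\end{equation}
Thus $F$ is the free energy per bond for the reaction coordinate $q_N/N$, and
$\nabla F$ is the mean force.

\underline{The first result} (Theorem~\ref{th:static}) is that $\psi$ is analytic
on $\R^d\setminus\{0\}$, with positive definite Hessian. The mean force is
therefore an analytic diffeomorphism from the open set
$\cR=\nabla\psi(\R^d\setminus\{0\})$ onto $\R^d\setminus\{0\}$. For lattice
walks, results of this kind are due to Ioffe and Velenik~\cite{IV08,IV10}; see
also Beaton~\cite{Beaton15}. We need them off the lattice, and we give a short
proof based on ideas of Hammersley and Welsh~\cite{HW62} and of
Kesten~\cite{Kesten63}.

\subsection{The hydrodynamic limit}

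The continuum model is the parabolic system
\begin{equation}\label{eq:pde}
\fbox{$
\begin{gathered}
\gamma\,\partial_t\xb=\partial_s\big(\nabla F(\partial_s\xb)\big)+b(t,\xb),\\
\xb(t,0)=0,\qquad \nabla F(\partial_s\xb(t,1))=f(t).
\end{gathered}$}
\end{equation}
\underline{The second and main result} (Theorem~\ref{th:main}) derives it
from (CL). Let $\xb$ be a classical solution on $[0,T]$ such that
$\partial_s\xb\in\cR$ and $\xb(t,\cdot)$ is injective for each $t$. Assume that
the initial law has relative entropy $o(N)$ with respect to the local Gibbs
measure associated with $\xb(0,\cdot)$. Then the same holds at each later time,
and
\begin{equation}\label{eq:conv}
\lim_{N\to\infty}\E\sup_{s\in[0,1]}|x^N(t,s)-\xb(t,s)|^2=0,\qquad t\in[0,T].
\end{equation}

The closest earlier results concern scalar chains with nearest neighbor springs.
The overdamped case is the Ginzburg--Landau model of Guo, Papanicolaou and
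Varadhan~\cite{GPV88} and of Yau~\cite{Yau91}. Langevin dynamics with a pulling
force was treated by Olla~\cite{Olla14} and by Letizia and Olla~\cite{LO17}; see
also~\cite{Trem02} for a gas of particles. To our knowledge, \eqref{eq:conv} is
the first hydrodynamic limit for a polymer with excluded volume between all pairs
of monomers.

We follow the general plan of Yau's relative entropy method. Its usual input is a
one-block estimate, which says that the system is everywhere close to some
equilibrium. We have no such estimate: in a tangle, the interaction has unbounded
range along the chain, and we do not know that tangles relax. The proof avoids
this question as follows.
\begin{enumerate}[(a)]
\item A contact between distant beads closes a long loop. Along this loop the
chain fails to follow the tension, which costs a fixed amount of entropy for
\emph{each bond of the loop}. The fraction of bonds lying in long loops is thus
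bounded \emph{linearly} by the relative entropy per bond.
\item At any other bond, one may rotate the bond and translate the rest of the
chain without meeting distant beads. We test the dynamics with these motions.
They are tangent to $\Sigma$, so the Lagrange multipliers drop out. The resulting
identity shows that the total force on the rest of the chain equals the mean
force, up to an average over the local configurations.
\end{enumerate}
The closure can then fail only on the set described in (a), and the linear bound
is what Gronwall's lemma needs.

\begin{remark}[What is not proved]
We say nothing about regions of zero tension, such as a free coil or a free end,
where the behavior of $F$ is expected to involve the Flory exponent. We do not go
past a self-intersection of $\xb$. Attractive potentials, ranges $R_0\ge1$,
hydrodynamic interactions, and the dynamics without $\Vf$ are not treated.
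\end{remark}

\subsection{Nonequilibrium computations of the free energy}

Suppose that $b=0$, that the chain starts at equilibrium, and that $f$ has a fixed
direction and a smooth positive magnitude, with $f'(0)=f'(T)=0$.
\underline{The third result} (Theorem~\ref{th:pull}) is that \eqref{eq:conv} then
holds on all of $[0,T]$, with no further assumption. The dissipated work per bond
converges to an explicit functional of $\xb$. Moreover, Jarzynski's
estimator~\cite{Jar97} needs $\exp(N(D^{\rm b}+o(1)))$ trajectories, where
$D^{\rm b}$ is computed by solving~\eqref{eq:pde} for the reversed protocol. That
the reversed process governs the sample size is a principle due to
Jarzynski~\cite{Jar06}, and to Chatterjee and Diaconis~\cite{CD18}. The
hydrodynamic limit provides the concentration of the work which this principle
requires, and the value of the exponent.

\subsection{Organization of the paper}

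Section~\ref{sec:prelim} fixes the notation and proves a large deviation bound
used several times. Section~\ref{sec:static} deals with equilibrium. The
hydrodynamic limit is proved in Section~\ref{sec:hydro}, and applied to free
energy computations in Section~\ref{sec:pull}. Three auxiliary lemmas are
postponed to Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

We introduce some notation for chains in Section~\ref{sec:notation}, the phase
space measures in Section~\ref{sec:measures}, and an estimate on block averages
in Section~\ref{sec:block}.

\subsection{Notation}\label{sec:notation}
\begin{itemize}
\item A finite or infinite sequence of bonds $u_i\in\Sph$ determines the beads by
$q_0=0$ and $q_i-q_{i-1}=u_i$. A pair of beads $(j,k)$ \emph{straddles} the bond
$i$ if $j<i\le k$.
\item On $\Omega=\Sph^{\Z}$, the shift is $(\theta u)_i=u_{i+1}$. A finite chain
is viewed in $\Omega$ by padding it with a fixed unit vector.
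\item The \emph{weight at force $\tau$} of a set of chains with $n$ bonds is the
integral of $\rme^{\tau\cdot q_n-U_n}\,d\sigma^{\otimes n}$ over this set.
\item Given a unit vector $e$, the \emph{height} of the bead $j$ is $e\cdot q_j$,
and a bond $u_i$ is \emph{steep} if $e\cdot u_i>R_0$. Beads whose heights differ
by at least $R_0$ do not interact.
\item Constants $c,C>0$ do not depend on the length of the chain. Subscripts
indicate a dependence on an auxiliary parameter.
\end{itemize}
Since $\Phi\ge0$, cutting a chain into portions and discarding the interactions
between them can only increase its weight. In particular $Z_{n+m}\le Z_nZ_m$.
Chains of steep bonds have zero energy. Hence the limit in~\eqref{eq:psi} exists,
is finite, and satisfies $Z_n\ge\rme^{n\psi}$. The functions $n^{-1}\ln Z_n$ are
convex, radial and $1$-Lipschitz. So is $\psi$, and the convergence is locally
uniform.

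\subsection{Phase space measures}\label{sec:measures}

Let $P(q)$ be the orthogonal projection on the tangent space $T_q\Sigma$, and let
$\mathcal N_q$ be the standard Gaussian measure on this space. By the co-area
formula, $\rme^{-\Vf}$ times the surface measure of $\Sigma$ is proportional to
$\sigma^{\otimes N}(du)$. We set
\[
\mu(dq\,dp)=\rme^{-U_N(q)}\,\sigma^{\otimes N}(du)\,\mathcal N_q(dp),\qquad
\Ent(\nu)=\int\ln\frac{d\nu}{d\mu}\,d\nu .
\]
The measure $\mu$ has mass at most one, so $\Ent(\nu)\ge0$ for a probability
measure~$\nu$. The canonical measure at force $f$ is
$\mu^f=Z_N(f)^{-1}\rme^{f\cdot q_N}\mu$. We write $H(\cdot|\cdot)$ for the
relative entropy of two probability measures. The entropy inequality
$\int g\,d\nu\le\Ent(\nu)+\ln\int\rme^g\,d\mu$ gives
\begin{equation}\label{eq:energy}
\int\Big(U_N+\frac14|p|^2\Big)d\nu\le\Ent(\nu)+CN .
\end{equation}
For fixed $N$, the drift of the total energy along (CL) is bounded above. The
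solution is therefore global and, in case (S), two beads never coincide. We
denote its law at time $t$ by $\nu_t$.

\subsection{Block averages}\label{sec:block}

For a chain with $n$ bonds and an integer $\ell$, let
$u_i^\ell=(q_{i+\ell}-q_i)/\ell$ for $0\le i\le n-\ell$. In sums involving
$u_i^\ell$, the terms with $i>n-\ell$ are omitted. With this convention,
\begin{equation}\label{eq:tele}
\Big|q_k-q_j-\sum_{j\le i<k}u_i^\ell\Big|\le3\ell,\qquad 0\le j\le k\le n .
\end{equation}

\begin{lemma}\label{l:block}
Fix $L>0$, and let $F_L(r)=\max_{|\tau|\le L}(\tau\cdot r-\psi(\tau))$. There are
numbers $\eta_\ell\ge0$, tending to $0$ as $\ell\to\infty$, such that for all
$n\ge\ell$,
\[
\int\exp\Big(\sum_iF_L(u_i^\ell)-U_n\Big)d\sigma^{\otimes n}\le\rme^{n\eta_\ell}.
\]
\end{lemma}

\begin{proof}
Take a net of mesh $1/\ell$ in the ball of radius $L$, with at most $C\ell^d$
points. Then
\[
\int\rme^{\ell F_L(q_\ell/\ell)-U_\ell}\,d\sigma^{\otimes\ell}
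\le C\ell^d\sup_{|\tau|\le L}Z_\ell(\tau)\rme^{-\ell\psi(\tau)}
\le\rme^{\ell\eta_\ell},
\]
with $\eta_\ell\to0$ by locally uniform convergence. The sum $\sum_iF_L(u_i^\ell)$
is the average, over the $\ell$ residues $a$ modulo $\ell$, of
$\sum_{i\equiv a}\ell F_L(u_i^\ell)$. By convexity of the exponential, it suffices
to treat each residue. The blocks are then disjoint, and we discard the
interactions which are not internal to a block.
\end{proof}

\section{The free energy of a stretched chain}\label{sec:static}

We set up a renewal structure in Section~\ref{sec:bridges} and prove the next
theorem in Section~\ref{sec:gap}. Slowly varying tensions are considered in
Section~\ref{sec:localgibbs}.

\begin{theorem}\label{th:static}
On $\R^d\setminus\{0\}$, the function $\psi$ is real analytic, $\psi>\psi(0)$, and
$\nabla^2\psi$ is positive definite.
\end{theorem}

Since $\psi$ is radial and convex, it follows that $\nabla\psi(\tau)$ is a
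positive multiple of $\tau$, and that $\nabla\psi$ is a diffeomorphism from
$\R^d\setminus\{0\}$ onto an open subset $\cR$ of $\{0<|r|<1\}$. On $\cR$, the
function $F$ is analytic and $\nabla F=(\nabla\psi)^{-1}$.

\subsection{Bridges}\label{sec:bridges}

Fix a unit vector $e$. An index $i\in\{1,\dots,n\}$ is a \emph{break} of a chain
with $n$ bonds if $u_i$ is steep and
\[
e\cdot q_j\le e\cdot q_{i-1}\quad\text{for all }j<i,\qquad
e\cdot q_k\ge e\cdot q_i\quad\text{for all }k\ge i .
\]
No pair straddling a break interacts. A chain is a \emph{bridge} if all its
heights are nonnegative and $n$ is a break. A bridge is \emph{irreducible} if it
has no other break. Denote by $B_n(\tau)$, $I_n(\tau)$ and $Y_n(\tau)$ the weights
of bridges, of irreducible bridges, and of chains with no break in
$\{1,\dots,n-1\}$. We set $Z_0=B_0=Y_0=1$ and $I_0=0$. A hat denotes a generating
function, for instance $\widehat Z(\tau,z)=\sum_{n\ge0}\rme^{-zn}Z_n(\tau)$.

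A concatenation of bridges is a bridge. Its energy is the sum of their energies,
and its breaks are their breaks. Cutting a chain at all its breaks therefore gives
\begin{equation}\label{eq:renewal}
\widehat B=\sum_{k\ge0}\widehat I^{\,k},\qquad \widehat I\le\widehat Y,\qquad
\widehat B\le\widehat Z\le\widehat Y^2\widehat B .
\end{equation}
Note that $\widehat Z(\tau,z)$ is finite for $z>\psi(\tau)$. It diverges as
$z\downarrow\psi(\tau)$, because $Z_n\ge\rme^{n\psi}$.

\begin{lemma}\label{l:strict}
If $\tau\ne0$, then $\psi(\tau)>\psi(0)$.
\end{lemma}

\begin{proof}
We adapt the lattice argument of~\cite{HW62,Beaton15}. By convexity and symmetry,
$\psi\ge\psi(0)$. Suppose that $\psi(\tau)=\psi(0)$, take $e=\tau/|\tau|$, and let
$\psi(0)<z<\psi(0)+1$. Then $\widehat I(\tau,z)<1$ by~\eqref{eq:renewal}. A bridge
ends at a height larger than $R_0$, so $\widehat I(0,z)\le\rme^{-|\tau|R_0}$. Hence
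$\widehat B(0,z)$ is bounded uniformly in $z$.

Call a chain with at least one bond a \emph{crossing} if its first bead is the
lowest and its last bead is the highest. Appending a steep bond turns a crossing
into a bridge with the same energy. So the generating function $G(z)$ of
crossings at force $0$ is bounded as well.

Now cut an arbitrary chain at its lowest bead, and reverse the first part. Cut
each part at its highest bead, then at the lowest bead after that one, and so on.
Up to reflections and a null set, this produces crossings of strictly decreasing
heights. The ordered $k$-tuples of crossings contribute at most $G(z)^k/k!$.
Therefore $\widehat Z(0,z)\le\rme^{2G(z)}$, which contradicts the divergence as
$z\downarrow\psi(0)$.
\end{proof}

\subsection{Exponential decay of irreducible pieces}\label{sec:gap}

\begin{lemma}\label{l:gap}
If $\tau\neq0$ and $e=\tau/|\tau|$, then
$\limsup_n n^{-1}\ln Y_n(\tau)<\psi(\tau)$.
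\end{lemma}

\begin{proof}
Given an integer $K$, call $i\in\{0,\dots,n\}$ \emph{good} if
$e\cdot(q_k-q_j)\ge1$ whenever $j\le i\le k$ and $k-j\ge K$. At a good index,
$e\cdot(q_k-q_j)\ge-K$ for all $j\le i\le k$.

\smallskip\noindent
Step 1: Most indices are good. Let $\Delta=\psi(\tau)-\psi(0)>0$, $L=|\tau|$, and
$g(r)=F_L(r)-\tau\cdot r+\psi(\tau)$. Then $g\ge0$ and
$g(r)\ge\Delta-\tau\cdot r$. Fix $\ell$ with $\eta_\ell\le\Delta/32$.
By~\eqref{eq:tele}, we can then fix $K$ so large that
\[
k-j\ge K\ \text{ and }\ e\cdot(q_k-q_j)<1\quad\Longrightarrow\quad
\sum_{j\le i<k}g(u_i^\ell)\ge\frac\Delta2(k-j).
\]
If more than $n/2$ indices are not good, Lemma~\ref{l:cover} gives
$\sum_ig(u_i^\ell)\ge n\Delta/16$. By Lemma~\ref{l:block} and~\eqref{eq:tele},
such chains have weight at most $C\rme^{n(\psi(\tau)-\Delta/32)}$.

\smallskip\noindent
Step 2: Insertions. Let $Y_n'$ be the weight of the remaining chains counted by
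$Y_n(\tau)$. We use an insertion argument in the spirit of~\cite{Kesten63}. Put
$n_0=2\lceil K/R_0\rceil+1$. In each such chain, select measurably
$\lfloor cn\rfloor$ good indices, at distance at least $6n_0$ from each other and
from the ends. Choose $m=\lfloor\delta n\rfloor$ of them, where $0<\delta<c$. At
each chosen index $i$, insert a block of $n_0$ steep bonds between $u_i$ and
$u_{i+1}$. The bead $i$ is thereby duplicated, with one copy at each end of the
block. The new chain has the following properties.

First, two old beads on opposite sides of a block differ in height by at least
$n_0R_0-K\ge1$, so they do not interact. Since $i$ is good, the interior beads of
the block interact only with the $K$ nearest old beads on each side. By
Lemma~\ref{l:connector}, integrating over the inserted bonds multiplies the weight
by at least $c_1^m$, for some $c_1>0$.

Second, the middle bond of each block is a break.

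Third, every break other than the last bond is within distance $K+1$ of a block.
Indeed, consider an old steep bond which was not a break. Some interval of beads,
ending at its first bead or starting at its second bead, had a negative height
increment. If this interval contains no chosen index, its increment is unchanged.
If it contains one, its length is less than $K$.

By the last two properties and the spacing of the blocks, the breaks of the new
chain locate each block up to a bounded error. So a given new chain arises from at
most $C_1^m$ choices of indices. For a fixed choice, insertion is a permutation of
the coordinates of $\Sph^{n+mn_0}$, and preserves the measure. We conclude that
\[
\binom{\lfloor cn\rfloor}{m}\,c_1^m\,Y'_n\le C_1^m\,Z_{n+mn_0}(\tau).
\]
Thus $\limsup n^{-1}\ln Y_n'\le\psi(\tau)+\delta\big(C-\ln(c/\delta)\big)$, where
$C$ does not depend on $\delta$. This is less than $\psi(\tau)$ for small $\delta$.
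\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:static}]
Fix $\tau_0\ne0$ and $e=\tau_0/|\tau_0|$. The functions $n^{-1}\ln Y_n$ and $\psi$
are $1$-Lipschitz. So by Lemma~\ref{l:gap}, the series $\widehat Y$ and
$\widehat I$ converge, and are analytic, near $(\tau_0,\psi(\tau_0))$. Letting
$z\downarrow\psi(\tau)$ in~\eqref{eq:renewal}, we find for $\tau$ near $\tau_0$
\begin{equation}\label{eq:implicit}
\widehat I(\tau,\psi(\tau))=1 .
\end{equation}
As $\partial_z\widehat I<0$, the implicit function theorem shows that $\psi$ is
analytic. By~\eqref{eq:implicit}, the density
$\rme^{\tau\cdot q_n-n\psi(\tau)-U_n}$ defines a probability measure on
irreducible bridges of all lengths. Differentiating twice, we obtain for this
measure
\[
\E(n)\,\nabla^2\psi=\E\big((q_n-n\nabla\psi)(q_n-n\nabla\psi)^T\big).
\]
The contribution of $n=1$ is positive definite, because the steep bonds form a
spherical cap, which lies in no affine hyperplane.
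\end{proof}

\subsection{Local Gibbs measures}\label{sec:localgibbs}

\begin{lemma}\label{l:lln}
Let $\tau\ne0$, $e=\tau/|\tau|$ and $r=\nabla\psi(\tau)$. For each $\delta>0$, the
bridges with $\max_j|q_j-jr|\le\delta n$ have weight $\rme^{n\psi(\tau)+o(n)}$ at
force $\tau$. Consequently, for all $\tau'\in\R^d$,
\begin{equation}\label{eq:bridgeLB}
\liminf_{n\to\infty}\frac1n\ln B_n(\tau')\ge\tau'\cdot r-F(r).
\end{equation}
\end{lemma}

\begin{proof}
We have $I_1>0$. So by~\eqref{eq:implicit} and the renewal theorem,
$B_n(\tau)\rme^{-n\psi(\tau)}$ has a positive limit. For $a\in\R^d$, the chains
with $a\cdot(q_j-jr)>\delta|a|n$ have weight at most
\[
Z_j(\tau+a)Z_{n-j}(\tau)\,\rme^{-ja\cdot r-\delta|a|n}
\le\exp\big(n(\psi(\tau)+C|a|^2-\delta|a|)+o(n)\big)
\]
when $a$ is small. This is exponentially negligible for small $a\ne0$. Taking $a$
along the coordinate axes and summing over $j$ proves the first claim. For the
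second one, change $\tau$ into $\tau'$ on these bridges, and let $\delta\to0$.
\end{proof}

\begin{proposition}\label{p:localZ}
Let $\tau:[0,1]\to\R^d\setminus\{0\}$ be continuous, and assume that the curve
$x(s)=\int_0^s\nabla\psi(\tau)$ is injective. Then, with
$\tau_i=\tau((i-1)/N)$,
\[
\lim_{N\to\infty}\frac1N\ln\int\exp\Big(\sum_{i=1}^N\tau_i\cdot u_i\Big)d\mu
=\int_0^1\psi(\tau(s))\,ds .
\]
\end{proposition}

\begin{proof}
Cut $[0,1]$ into $k$ equal intervals, and freeze $\tau$ on the $a$-th one to one
of its values $\tau^a$, with direction $e^a$. The error vanishes as $k\to\infty$.
The upper bound follows by discarding the interactions between the $k$ parts.

For the lower bound, fill the first fraction $1-\delta$ of the $a$-th part with a
bridge as in Lemma~\ref{l:lln}, for the force $\tau^a$ and the tolerance
$\delta^2$. Fill the remainder with bonds in a small cap around $e^a$, of fixed
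size. For large $k$, these bonds are steep for both $e^a$ and $e^{a+1}$. So among
the $2k$ portions, two consecutive ones do not interact.

Two other portions are at a distance of order $N$ if $k$ is large and $\delta$ is
small. Indeed, if they are close along the chain, all the directions involved are
close to a single vector. Along this vector, the portions between them advance by
at least $c\delta N/k$, whereas each bridge overshoots its ends by at most
$2\delta^2N/k$. If they are not close along the chain, we use that the rescaled
chain is uniformly close to the injective curve $x$. The weights therefore
multiply, and the caps cost a factor $\rme^{-C\delta N}$. Let $N\to\infty$, then
$\delta\to0$, then $k\to\infty$.
\end{proof}

\section{The hydrodynamic limit}\label{sec:hydro}

The theorem is stated in Section~\ref{sec:statement}. We derive an entropy balance
in Section~\ref{sec:balance}, and bound the long loops in Section~\ref{sec:loops}.
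In Section~\ref{sec:closure} we identify the tension away from them. The proof is
completed in Section~\ref{sec:proof}.

\subsection{Statement}\label{sec:statement}

\begin{definition}
A \emph{taut solution} is a function $\xb\in C^1([0,T]\times[0,1];\R^d)$ such that
$\rb=\partial_s\xb$ is of class $C^1$ with values in $\cR$, the
equations~\eqref{eq:pde} hold, and $\xb(t,\cdot)$ is injective for every $t$.
\end{definition}

We write $\tb=\nabla F(\rb)$ for its tension, and $\tb_i(t)=\tb(t,(i-1)/N)$, so
that $\tb_{N+1}=f$. The local Gibbs measure $\mu_t$ is the probability measure
proportional to $\exp(\sum_{i\le N}\tb_i(t)\cdot u_i)\,\mu$.

\begin{theorem}[Hydrodynamic limit]\label{th:main}
Let $\xb$ be a taut solution on $[0,T]$. There is a constant $C$ with the
following property. If the initial laws of {\rm(CL)} satisfy
$H(\nu_0|\mu_0)=O(N)$, then for all $t\in[0,T]$,
\[
\limsup_{N\to\infty}\Big(\frac1NH(\nu_t|\mu_t)
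+\E\sup_{s\in[0,1]}|x^N(t,s)-\xb(t,s)|^2\Big)
\le C\limsup_{N\to\infty}\frac1NH(\nu_0|\mu_0).
\]
In particular, \eqref{eq:conv} holds when $H(\nu_0|\mu_0)=o(N)$.
\end{theorem}

These hypotheses are in force in the rest of the section. They imply
$\Ent(\nu_0)\le CN$. Define
\begin{equation}\label{eq:hN}
h_N(t)=\frac1N\Ent(\nu_t)-\frac1N\,\E\sum_{i=1}^N\tb_i(t)\cdot u_i(t)
+\int_0^1\psi(\tb(t,s))\,ds,
\end{equation}
and $h(t)=\limsup_Nh_N(t)$. By Proposition~\ref{p:localZ},
$h_N(t)=N^{-1}H(\nu_t|\mu_t)+o(1)$ for each~$t$.

By compactness, we can fix $\eps\in(0,1)$ such that the closed $\eps$-neighborhood
of the range of $\rb$ is contained in $\cR$, and
\begin{equation}\label{eq:bilip}
|\xb(t,s)-\xb(t,s')|\ge2\eps|s-s'|\qquad\text{for all }t,s,s'.
\end{equation}
We also fix $t_1\in(0,T]$, and write $\Eb=\E\int_0^{t_1}dt$.

\subsection{Entropy balance}\label{sec:balance}

Let $b_i=b(t,q_i/N)$. We define the mean velocity of a bead, and the mean total
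force on the beads $i,\dots,N$ due to the exterior and to friction, by
\begin{equation}\label{eq:tau}
v_i(t,q)=N\,\E\big(p_i(t)\,\big|\,q(t)=q\big),\qquad
\tau_i=f+\frac1N\sum_{j\ge i}(b_j-\gamma v_j).
\end{equation}
In particular $\tau_{N+1}=f$. The Hilbert--Schmidt norm is denoted by
$\|\cdot\|_{\rm HS}$.

\begin{proposition}\label{p:balance}
We have $\sup_{t\le T}\Ent(\nu_t)\le CN$ and $\Eb\sum_i|v_i|^2\le CN$. Moreover,
\begin{equation}\label{eq:second}
\frac1N\Ent(\nu_{t_1})\le\frac1N\Ent(\nu_0)
+\Eb\Big(f\cdot v_N-\sum_{i=1}^N(\tau_{i+1}-\tau_i)\cdot v_i\Big).
\end{equation}
Finally, for every continuous field $Q(t,q)$ of symmetric matrices with $Q=PQP$,
\begin{equation}\label{eq:maxwell}
\big|\Eb(p\cdot Qp-{\rm Tr}\,Q)\big|\le CN^{-1/2}\sup\|Q\|_{\rm HS}.
\end{equation}
\end{proposition}

\begin{proof}
We combine Crooks' relation with forward and backward martingales, as
in~\cite{LZ88}. When $b=0$, the generator of (CL) is
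$N^2(\mathcal A_t+\gamma\cS)$. Here $\mathcal A_t$ is the Hamiltonian part, and
$\cS=\Delta_p-p\cdot\nabla_p$ acts on $T_q\Sigma$. Let $\bP$ be the law of the
path on $[0,t_1]$, and let $\bQ$, $\bQ^{\rm b}$ be as in Lemma~\ref{l:crooks}.
Set $\beta=P(b_1,\dots,b_N)/N$, so that $|\beta|^2\le C/N$. Girsanov's theorem
gives
\begin{equation}\label{eq:girsanov}
H(\bP|\bQ)\le H(\nu_0|\mu^{f(0)})+\frac{N^2}{4\gamma}\,\Eb|\beta|^2 .
\end{equation}

Let $g(t,q,p)$ be smooth, and polynomial of degree at most two in $p$. Denote by
$g_t$ its value along the path, and put
\[
M=g_{t_1}-g_0-\int_0^{t_1}(\partial_t+N^2\mathcal A_t+N^2\gamma\cS)g\,dt,\qquad
M^{\rm b}=-M-2\gamma N^2\int_0^{t_1}\cS g\,dt .
\]
Under $\bQ^{\rm b}$, the path read backward from $t_1$ starts from
$\mu^{f(t_1)}$, and has generator $N^2(-\mathcal A_t+\gamma\cS)$. For this
process, $M^{\rm b}$ is the final value of a local martingale with bracket
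$2\gamma N^2\int|\nabla_pg|^2dt$. Hence, for any bounded function $\Psi$ of the
state at time $t_1$,
\[
\int\exp\Big(\Psi+M^{\rm b}-\gamma N^2\int_0^{t_1}|\nabla_pg|^2dt\Big)d\bQ^{\rm b}
\le\int\rme^\Psi d\mu^{f(t_1)} .
\]
The entropy inequality, followed by the supremum over $\Psi$, yields
\begin{equation}\label{eq:DV}
H(\nu_{t_1}|\mu^{f(t_1)})+\E M^{\rm b}-\gamma N^2\,\Eb|\nabla_pg|^2
\le H(\bP|\bQ^{\rm b}),
\end{equation}
provided that the expectations are finite. By Lemma~\ref{l:crooks}
and~\eqref{eq:girsanov}, the right-hand side is at most $CN$. The choice $g=0$
thus gives $\Ent(\nu_{t_1})\le CN$ for every $t_1\le T$, and
$\E|p(t)|^2\le CN$ by~\eqref{eq:energy}.

The expectations in~\eqref{eq:DV} are therefore finite for all $g$, and It\^o's
formula gives $\E M=N^2\,\Eb(\beta\cdot\nabla_pg)$. Inserting Lemma~\ref{l:crooks}
and~\eqref{eq:girsanov} in~\eqref{eq:DV}, we find that the partition functions
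cancel, and
\begin{equation}\label{eq:master}
\begin{aligned}
&\Ent(\nu_{t_1})-\Ent(\nu_0)
-N^2\,\Eb\Big(2\gamma\cS g+\gamma\Big|\nabla_pg+\frac\beta{2\gamma}\Big|^2\Big)\\
&\qquad\le\Big[f\cdot\E q_N\Big]_0^{t_1}-\Eb(f'\cdot q_N)=N\,\Eb(f\cdot v_N).
\end{aligned}
\end{equation}
The right-hand side is $O(N)$, because $|q_N|\le N$.

Take $g=X\cdot p$ with $X(t,q)$ tangent, so that $\cS g=-X\cdot p$. Letting $X$
tend to $v/N-\beta/(2\gamma)$ in $L^2(\Eb)$, we obtain
\[
\Ent(\nu_{t_1})-\Ent(\nu_0)+\Eb\sum_i(\gamma v_i-b_i)\cdot v_i\le N\,\Eb(f\cdot v_N).
\]
This is~\eqref{eq:second}, and it implies the bound on $v$.

Next, take $g=\frac a2\,p\cdot Qp$ in~\eqref{eq:master}, with $Q$ smooth, and
optimize over $a\in\R$. We get
\[
\big|\Eb(p\cdot Qp-{\rm Tr}\,Q)\big|\le CN^{-1/2}\big(\Eb|Qp|^2\big)^{1/2}.
\]
Let $\alpha=\sup\|Q\|_{\rm HS}$. The same inequality for $Q^2$ gives
$\Eb|Qp|^2\le T\alpha^2+C\alpha(\Eb|Qp|^2)^{1/2}$, whence $\Eb|Qp|^2\le C\alpha^2$.
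This proves~\eqref{eq:maxwell} for smooth $Q$. The general case follows by
uniform approximation.
\end{proof}

In particular, $h_N$ is bounded uniformly in $t$ and $N$.

\subsection{Long loops}\label{sec:loops}

Let $y_j=q_j-N\xb(t,j/N)$. We measure the worst deviation from $\xb$ around the
index $i$, over all scales, by
\[
m_i(t,q)=\max_{0\le j\le i\le k\le N}\big(|y_k-y_j|-\eps(k-j)\big)\ge0 .
\]
Since $|y_{j+1}-y_j|\le2$, we have $|m_{i+1}-m_i|\le3$. By~\eqref{eq:bilip},
\begin{equation}\label{eq:separation}
|q_k-q_j|\ge\eps(k-j)-m_i\qquad\text{whenever }j\le i\le k .
\end{equation}
So $m_i$ is large at \emph{every} bond of a long loop.

\begin{lemma}\label{l:loops}
There is a constant $C$ such that, for all $t$ and $\ell$,
\begin{multline*}
\limsup_{N\to\infty}\E\Big(\frac1N\sum_i|u_i^\ell-\rb(t,i/N)|^2
+\frac1N\#\{i \ | \ m_i>C\ell\}\\
+\sup_s|x^N(t,s)-\xb(t,s)|^2\Big)\le C\big(h(t)+\eta_\ell\big).
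\end{multline*}
\end{lemma}

\begin{proof}
Take $L=1+\sup|\tb|$ in Lemma~\ref{l:block}. For $|r|\le1$, use the point
$\tb+c'(r-\rb)$, with $c'>0$ small, in the definition of $F_L(r)$. This gives
\[
F_L(r)-\tb\cdot r+\psi(\tb)\ge c|r-\rb|^2 .
\]
The entropy inequality gives $\E\sum_iF_L(u_i^\ell)\le\Ent(\nu_t)+N\eta_\ell$. Set
$a_i=|u_i^\ell-\rb(t,i/N)|^2$. Since $\tb$ is Lipschitz, we may replace $u_i$ by
$u_i^\ell$ in~\eqref{eq:hN}, and we obtain
\[
\frac cN\,\E\sum_ia_i\le h_N(t)+\eta_\ell+\frac{C_\ell}N .
\]
This bounds the first term. By~\eqref{eq:tele},
$|y_k-y_j|\le\sum_{j\le l<k}\sqrt{a_l}+C\ell$, and the choice $j=0$ bounds the
third term. If $m_i>C\ell$, the same estimate provides $j\le i\le k$, with $j<k$,
such that $\sum_{j\le l<k}a_l\ge\eps^2(k-j)$. Lemma~\ref{l:cover} then bounds the
second term.
\end{proof}

\subsection{The tension away from long loops}\label{sec:closure}

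We record the system as seen from a typical bond at a typical time. Let $\bm_N$ be
the measure on $[0,t_1]\times[0,1]\times\Omega\times[0,\infty]\times\R^d$ given by
\[
\int a(t,s,u,m,\tau)\,d\bm_N=\Eb\,\frac1N\sum_{i=1}^Na(t,i/N,\theta^iu,m_i,\tau_i).
\]
Proposition~\ref{p:balance} and~\eqref{eq:tau} show that
\begin{equation}\label{eq:taubound}
\Eb\max_i|\tau_i|^2+N\,\Eb\sum_i|\tau_{i+1}-\tau_i|^2\le C .
\end{equation}
Hence $(\bm_N)$ is tight, and $\tau$ is uniformly integrable. Let $\bm$ be any
limit point. Its marginal in $(t,s)$ is the Lebesgue measure.
By~\eqref{eq:taubound}, its marginal in $(t,s,u,\tau)$ is invariant under the
shift of $u$.

The same invariance holds after restriction to $\{m<\infty\}$. To see this, fix a
smooth $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on
$[2,\infty)$, and set $\chi(\infty)=0$. Insert the factor $\chi(m/A)$, which
changes by $O(1/A)$ from one bond to the next, and let $A\to\infty$.

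By the ergodic theorem, the \emph{local extension}
$\rho(u)=\lim_{|k|\to\infty}q_k/k$ exists $\bm$-a.e. Integrate
Lemma~\ref{l:loops} in time, use Fatou's lemma, and let $\ell\to\infty$. Since
$\{m>C\ell\}$ is open and contains $\{m=\infty\}$, we obtain
\begin{equation}\label{eq:linear}
\int|\rho-\rb|^2\,d\bm+\bm(m=\infty)\le C\int_0^{t_1}h(t)\,dt .
\end{equation}
The definition of $m_i$ also passes to the limit. It gives, $\bm$-a.e.,
\begin{equation}\label{eq:cone}
|q_k-q_j-(k-j)\rb(t,s)|\le\eps(k-j)+m\qquad\text{for all }j\le0\le k .
\end{equation}
On $\{m<\infty\}$ we thus have $|\rho-\rb|\le\eps$, and therefore $\rho\in\cR$.

Let $\pi$ be the marginal in $(t,s,u)$ of the restriction of $\bm$ to
$\{m<\infty\}$. For this restriction, let $\widehat\tau(t,s,u)$ be the conditional
mean of $\tau$ given $(t,s,u)$.

\begin{proposition}[Closure]\label{p:closure}
We have $\widehat\tau=\nabla F(\rho)$, $\pi$-almost everywhere.
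\end{proposition}

\begin{proof}
We may assume that $\pi\ne0$, and normalize it when we speak of probabilities. The
proof has three steps.

\smallskip\noindent
Step 1: An integration by parts formula. Let $\kappa(x)=\exp(-\sqrt{1+|x|^2})$ in
case (B), and $\kappa(x)=\rme^{-|x|}/|x|$ in case (S). On $\Omega$, define
\[
\Gamma(u)=\sum_{j<0\le k}\kappa(q_k-q_j),\qquad w(u)=\zeta(\Gamma(u))\,w^0(u).
\]
Here $\zeta\in C_c^\infty(\R)$, and $w^0$ is a smooth $\R^d$-valued function of
finitely many bonds, with $w^0\cdot u_0=0$. Put
\[
\cD w={\rm div}_{u_0}w-w\cdot\sum_{j<0\le k}\nabla\Phi(q_k-q_j),
\]
where the divergence is taken on $\Sph$. In case (S), a bound on $\Gamma$ bounds
from below the distances of the straddling pairs. So in both cases
$|\nabla\kappa|+|\nabla\Phi|\le C\kappa$ for these pairs, when $\Gamma$ is in the
support of $\zeta$. Thus $w$ and $\cD w$ are bounded. We claim that for all
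$\ph\in C_c^\infty((0,t_1)\times(0,1))$,
\begin{equation}\label{eq:ibp}
\int\ph(t,s)\,\big(\cD w+\widehat\tau\cdot w\big)\,d\pi=0 .
\end{equation}

Let $w_i$ and $\cD_iw_i$ be the same functions at the bond $i$ of the finite
chain, the sums being taken over $0\le j<i\le k\le N$. The function $m_i$ has
Lipschitz constant $\sqrt2$ in $q\in\R^{dN}$, $1$ in each single bond, and $CN$
in $t$. By mollification, we choose a smooth $\widetilde m_i$ with the same
constants and with $|\widetilde m_i-m_i|\le1$. For $A\ge1$, consider the $C^1$
vector field
\[
X_j(t,q)=\frac1N\sum_{i\le j}\ph(t,i/N)\,\chi(\widetilde m_i/A)\,w_i,
\qquad1\le j\le N .
\]
It is tangent to $\Sigma$, because $(X_i-X_{i-1})\cdot u_i=0$. The constraining
force therefore does not appear in It\^o's formula for $X\cdot p$. Conditioning the
friction term on $q$, and summing by parts, we get
\begin{equation}\label{eq:ito}
\Eb\Big(N^{-2}\partial_tX\cdot p+p\cdot DX\,p-X\cdot\nabla(U_N+\Vf)
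+\sum_i(X_i-X_{i-1})\cdot\tau_i\Big)=0,
\end{equation}
where $X_0=0$ and $DX$ is the Jacobian matrix in $q$.

We have $|\partial_tX_j|\le C(1+N/A)$ and $\Eb|p|\le C\sqrt N$. So the first term
in~\eqref{eq:ito} is $O(1/A)+o(1)$. For the second one, we claim that
\begin{equation}\label{eq:HS}
\|DX\|_{\rm HS}\le\frac{C\sqrt N}A+C_A .
\end{equation}
The derivatives of the factors $\chi$ contribute at most $C/A$ to the norm of the
gradient of each $X_j$. This gives the first term. Where
$\chi(\widetilde m_i/A)\ne0$, the bound~\eqref{eq:separation} implies
$|\nabla_{q_l}w_i|\le C_A\rme^{-\eps|l-i|}$. So the derivatives of the $w_i$
contribute at most $C_A/N$ to each of the $N^2$ blocks of $DX$. This gives the
second term.

By~\eqref{eq:maxwell} and~\eqref{eq:HS}, we may replace $p\cdot DX\,p$ by
${\rm Tr}(P\,DX)$, with an error $O(1/A)+o(1)$. Now
${\rm Tr}(P\,DX)-X\cdot\nabla\Vf$ is the divergence of $X$ with respect to
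$\sigma^{\otimes N}(du)$, which equals $\sum_i{\rm div}_{u_i}(X_i-X_{i-1})$. Also,
\[
X\cdot\nabla U_N=\sum_i(X_i-X_{i-1})\cdot\sum_{j<i\le k}\nabla\Phi(q_k-q_j).
\]
The derivative of $\chi(\widetilde m_i/A)$ in $u_i$ is $O(1/A)$, and so is the
effect of replacing $\widetilde m_i$ by~$m_i$. Hence
\[
\limsup_{N\to\infty}\Big|\Eb\,\frac1N\sum_i\ph(t,i/N)\,\chi(m_i/A)\,
\big(\cD_iw_i+\tau_i\cdot w_i\big)\Big|\le\frac CA .
\]
Fix $A$, and truncate the sums over pairs to $k-j\le K$. The truncated versions of
$w$ and $\cD w$ are continuous on $\Omega$. By~\eqref{eq:separation}
and~\eqref{eq:cone}, the truncation error on $\{m\le2A\}$ tends to $0$ as
$K\to\infty$, uniformly in $N$, and also for $\bm$. We can therefore pass to the
limit in $N$. Letting $A\to\infty$ gives~\eqref{eq:ibp}, by dominated convergence.

\smallskip\noindent
Step 2: Conditional laws. Let $\Lambda=\{1,\dots,\ell\}$ and
$\omega=(t,s,(u_i)_{i\notin\Lambda})$. The functions $\widehat\tau$ and $\rho$ are
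shift invariant. An invariant function can be approximated in $L^1(\pi)$ by
functions of $(t,s)$ and of finitely many bonds, and these bonds can be shifted
out of $\Lambda$. So $\widehat\tau$ and $\rho$ are a.e. functions of $\omega$. Let
\[
U_\ell^\omega(u_1,\dots,u_\ell)=\sum_{j<k,\ j<\ell,\ k>0}\Phi(q_k-q_j)\ \ge\ U_\ell .
\]
Since $\rho\neq0$, the distances in this sum grow linearly with $k-j$, uniformly in
$(u_1,\dots,u_\ell)$. Thus only finitely many terms can be nonzero.

Let $O=\Sph^\ell$ in case (B). In case (S), let $O\subset\Sph^\ell$ be the open
set where none of these distances vanishes. Its complement is a finite union of
algebraic sets of the form $\{\sum_{i\in I}u_i=a\}$, with $I\ne\emptyset$. They
have codimension at least $d-1\ge2$, so $O$ is connected. Moreover,
\eqref{eq:energy} and lower semicontinuity give $\int\Phi(q_k-q_j)\,d\bm<\infty$
for all $j<k$. So the conditional law $\pi^\omega$ of $(u_1,\dots,u_\ell)$ gives
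full mass to $O$.

In both cases, $U_\ell^\omega$ and the functions $\Gamma\circ\theta^i$,
$i\in\Lambda$, are $C^1$ on $O$. Shift~\eqref{eq:ibp} to a bond $i\in\Lambda$.
Take for $w^0$ the product of a scalar function of the bonds outside $\Lambda$ and
of a field depending on the bonds in $\Lambda$. Let the test functions range over
countable dense families, and take $\zeta=1$ on larger and larger intervals. We
find that, for a.e.~$\omega$,
\[
\int\big({\rm div}_{u_i}w+w\cdot(\widehat\tau-\nabla_{u_i}U^\omega_\ell)\big)\,d\pi^\omega=0
\]
for all $i\in\Lambda$ and all $w\in C^1_c(O)$ orthogonal to $u_i$. In other words,
the measure $\rme^{U_\ell^\omega-\widehat\tau\cdot q_\ell}\pi^\omega$ has zero
gradient on $O$. Since $O$ is connected,
\begin{equation}\label{eq:DLR}
d\pi^\omega=\frac1{Z_\ell^\omega}\,\rme^{\widehat\tau\cdot q_\ell-U^\omega_\ell}\,
d\sigma^{\otimes\ell},
\end{equation}
where $Z_\ell^\omega$ is the normalization.

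\smallskip\noindent
Step 3: Two bounds on $Z_\ell^\omega$. In this step, $o(1)$ denotes a term which
tends to $0$ in $\pi$-probability as $\ell\to\infty$. Let $\tau^*=\nabla F(\rho)$
and $\delta>0$. With probability tending to one, the event
$|q_\ell/\ell-\rho|\le\delta$ has $\pi^\omega$-probability at least $1/2$. In that
case, \eqref{eq:DLR} gives
\[
Z_\ell^\omega\le2Z_\ell(\tau^*)\exp\big(\ell(\widehat\tau-\tau^*)\cdot\rho
+\ell\delta|\widehat\tau-\tau^*|\big).
\]
As $\delta$ is arbitrary,
\begin{equation}\label{eq:upper}
\ell^{-1}\ln Z_\ell^\omega\le\widehat\tau\cdot\rho-F(\rho)+o(1).
\end{equation}

Now fix $r\in\cR$, put $e=r/|r|$, and work on the invariant event
$\{e\cdot\rho>0\}$. Consider the conditions
\[
e\cdot(q_0-q_j)\ge1\ \text{ for }j\le-K,\qquad
e\cdot(q_k-q_\ell)\ge1\ \text{ for }k\ge\ell+K .
\]
They depend only on $\omega$. By shift invariance, the probability that they fail
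on this event tends to $0$ as $K\to\infty$, uniformly in $\ell$. When they hold,
fill $\Lambda$ with $n_0=2\lceil K/R_0\rceil+1$ steep bonds, then a bridge, then
$n_0$ steep bonds. The bridge and the two infinite tails are then separated in
height, and do not interact. The interior beads of each steep block interact only
with $K$ beads of the adjacent tail. By Lemma~\ref{l:connector},
\[
Z_\ell^\omega\ge c_K\,\rme^{-2n_0|\widehat\tau|}\,B_{\ell-2n_0}(\widehat\tau).
\]
Together with~\eqref{eq:bridgeLB} and~\eqref{eq:upper}, this shows that
\[
\widehat\tau\cdot r-F(r)\le\widehat\tau\cdot\rho-F(\rho)
\qquad\text{a.e. on }\{r\cdot\rho>0\}.
\]
Let $r$ range over a countable dense subset of $\cR$. Then, almost everywhere,
$\rho$ is a local maximum of the smooth function
$r\mapsto\widehat\tau\cdot r-F(r)$ on $\cR$. Hence $\widehat\tau=\nabla F(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

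Write $\langle a,a'\rangle=N^{-1}\sum_{i=1}^Na_i\cdot a_i'$, with norm
$\|\cdot\|$. The functions $\rb$, $\vb=\partial_t\xb$ and $\overline b=b(t,\xb)$
are evaluated at $s=i/N$. Let
\[
\delta_i=\tau_i-\tb_i,\qquad(\nabla\delta)_i=N(\delta_{i+1}-\delta_i).
\]
Since $\delta_{N+1}=0$, we have $\|\delta\|\le\|\nabla\delta\|$. Also
$\Eb\|\nabla\delta\|^2\le C$ by~\eqref{eq:taubound}. A summation by parts gives
\[
\frac d{dt}\E\langle\tb,u\rangle=\E\Big(\langle\partial_t\tb,u\rangle+f\cdot v_N
-\sum_{i=1}^N(\tb_{i+1}-\tb_i)\cdot v_i\Big).
\]
We subtract this from~\eqref{eq:second}, and use
$\partial_t\psi(\tb)=\partial_t\tb\cdot\rb$. The result is
\[
h_N(t_1)\le h_N(0)-\Eb\big(\langle\nabla\delta,v\rangle
+\langle\partial_t\tb,u-\rb\rangle\big)+o(1).
\]
By~\eqref{eq:pde} and~\eqref{eq:tau}, we have
$\gamma(v-\vb)=\nabla\delta+b-\overline b+o(1)$, uniformly. As $\vb(t,0)=0$,
another summation by parts gives
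$-\Eb\langle\nabla\delta,\vb\rangle=\Eb\langle\delta,\partial_t\rb\rangle+o(1)$.
Finally, $\partial_t\tb=\nabla^2F(\rb)\,\partial_t\rb$. Using Young's inequality
and the Lipschitz bound on $b$, we arrive at
\begin{align*}
h_N(t_1)\le h_N(0)+\Eb\Big(&C\sup_s|x^N-\xb|^2-\frac1{2\gamma}\|\delta\|^2\\
&+\big\langle\partial_t\rb,\ \delta-\nabla^2F(\rb)(u-\rb)\big\rangle\Big)+o(1).
\end{align*}

Choose a subsequence along which $h_N(t_1)\to h(t_1)$ and $\bm_N\to\bm$. We bound
the first term by Lemma~\ref{l:loops}, and the second one by lower
semicontinuity. In the limit of the third one, shift invariance allows us to
replace $u_0$ by $\rho$. Thus
\[
h(t_1)\le h(0)+C\int_0^{t_1}h\,dt-\frac1{2\gamma}\int|\tau-\tb|^2\,d\bm
+\int\Xi\,d\bm,
\]
where $\Xi=\partial_t\rb\cdot\big(\tau-\nabla F(\rb)-\nabla^2F(\rb)(\rho-\rb)\big)$.

On $\{m<\infty\}$, Proposition~\ref{p:closure} allows us to replace $\tau$ by
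$\nabla F(\rho)$ in the integral of~$\Xi$. There $|\rho-\rb|\le\eps$, so Taylor's
formula gives
\[
\int_{\{m<\infty\}}\Xi\,d\bm\le C\int|\rho-\rb|^2\,d\bm .
\]
On $\{m=\infty\}$ we have no information on $\tau$, and we simply write
\[
\Xi\le C(1+|\tau-\tb|)\le\frac1{2\gamma}|\tau-\tb|^2+C .
\]
The quadratic term is absorbed by the negative term above. With~\eqref{eq:linear},
we conclude that
\[
h(t_1)\le h(0)+C\int_0^{t_1}h(t)\,dt .
\]
The constant depends neither on $t_1$ nor on the initial laws. Gronwall's lemma
gives $h(t)\le Ch(0)$. The bound on $x^N-\xb$ follows from Lemma~\ref{l:loops},
on letting $\ell\to\infty$. \qed

\section{Lagrange multipliers and nonequilibrium work}\label{sec:pull}

We now draw consequences for the two quantities from which free energies are
computed: the constraining forces (Section~\ref{sec:mult}) and the work
(Section~\ref{sec:work}).

\subsection{The mean force and the Lagrange multipliers}\label{sec:mult}

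At equilibrium, time averages of Lagrange multipliers give a mean
force~\cite[Section~4.2]{LRS12}. The following is a local counterpart out of
equilibrium. It concerns the total force transmitted across a single bond.

\begin{proposition}
Let $\xb$ be a taut solution and $H(\nu_0|\mu_0)=o(N)$. If $i/N\to s$, then for
each $t\in[0,T]$, in probability,
\[
\int_0^t\sum_{j\ge i}\nabla_{q_j}(U_N+\Vf)\,dt'-\frac1{N^2}\int_0^tu_i\,d\lambda_i
\longrightarrow\int_0^t\nabla F(\partial_s\xb(t',s))\,dt' .
\]
\end{proposition}

\begin{proof}
Sum the equations for $p_j$ over $j\ge i$, and divide by $N^2$. The constraining
forces add up to $u_i\,d\lambda_i$. The momenta and the Brownian motions
contribute $O(N^{-1/2})$ in $L^2$. By Theorem~\ref{th:main}, the remaining terms
converge to the time integral of $f+\int_s^1(b(t',\xb)-\gamma\partial_t\xb)$.
By~\eqref{eq:pde}, this expression is $\tb(t',s)$.
\end{proof}

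\subsection{Pulling along a fixed direction}\label{sec:work}

The work and the free energy difference of the protocol $f$ are
\[
\W=-\int_0^Tf'(t)\cdot q_N(t)\,dt,\qquad
\Delta_N=-\ln\frac{Z_N(f(T))}{Z_N(f(0))}.
\]
Given $n$ independent realizations, Jarzynski's estimator of $\Delta_N$ is
\[
\widehat\Delta_{N,n}=-\ln\Big(\frac1n\sum_{k=1}^n\rme^{-\W^k}\Big).
\]

\begin{theorem}\label{th:pull}
Let $b=0$ and $f(t)=\phi(t)e$, where $e$ is a unit vector, and $\phi$ is smooth
and positive on $[0,T]$ with $\phi'(0)=\phi'(T)=0$. Start {\rm(CL)} from
$\mu^{f(0)}$.
\begin{enumerate}[\rm(i)]
\item There is a taut solution on $[0,T]$ with $\xb(0,s)=s\nabla\psi(f(0))$, and
\eqref{eq:conv} holds.
\item The dissipated work per bond $(\W-\Delta_N)/N$ converges in $L^2$ to
\[
D=\gamma\int_0^T\!\!\int_0^1|\partial_t\xb|^2\,ds\,dt
+\int_0^1\Big(F(\rb(T,s))-f(T)\cdot\rb(T,s)+\psi(f(T))\Big)ds,
\]
and $D>0$ unless $\phi$ is constant.
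\item Let $D^{\rm b}$ be the value of $D$ for the protocol $t\mapsto f(T-t)$, and
let $\delta>0$. The error $\widehat\Delta_{N,n}-\Delta_N$ tends in probability to
$0$ if $n\ge\rme^{N(D^{\rm b}+\delta)}$, and to $+\infty$ if
$1\le n\le\rme^{N(D^{\rm b}-\delta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $a>0$ with $ae\in\cR$, write $\nabla F(ae)=\Theta(a)e$. By
Theorem~\ref{th:static}, $\Theta$ is smooth, $\Theta'>0$, and $\Theta$ maps onto
$(0,\infty)$. Consider the scalar problem on $-1<s<1$
\[
\gamma\,\partial_ta=\partial_s^2\Theta(a),\qquad
\Theta(a(t,\pm1))=\phi(t),\qquad\Theta(a(0,s))=\phi(0).
\]
Modify $\Theta$ outside the compact interval
$J=\Theta^{-1}([\min\phi,\max\phi])$, so as to make the equation uniformly
parabolic. The data satisfy the first order compatibility condition, since
$\phi'(0)=0$. Such a Dirichlet problem has a unique classical solution, with
$\partial_ta$, $\partial_sa$ and $\partial_s^2a$ continuous up to the
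boundary~\cite[Chapter~V, Section~6]{LSU68}. The solution stays in $J$ by the
maximum principle, and it is even in $s$ by uniqueness. Then
$\xb(t,s)=e\int_0^sa(t,s')\,ds'$ is a taut solution. Since $\mu_0=\mu^{f(0)}$,
Theorem~\ref{th:main} applies.

(ii) By (i), $\W/N\to-\int_0^Tf'\cdot\xb(t,1)\,dt$ in $L^2$. Also
$\Delta_N/N\to\psi(f(0))-\psi(f(T))$. By~\eqref{eq:pde},
\[
\frac d{dt}\int_0^1\big(F(\rb)-f\cdot\rb\big)\,ds
=-\gamma\int_0^1|\partial_t\xb|^2ds-f'\cdot\xb(t,1),
\]
and the integral on the left equals $-\psi(f(0))$ at $t=0$. This gives the
formula. Both terms of $D$ are nonnegative, and $\partial_t\xb\equiv0$ forces $f$
to be constant.

(iii) We use the truncation argument of~\cite{CD18}. By Lemma~\ref{l:crooks} with
$t_1=T$, the variable $R=\rme^{\Delta_N-\W}$ is the density of $\bQ^{\rm b}$ with
respect to $\bQ$. Under $\bQ^{\rm b}$, $\ln R$ is the dissipated work of the
reversed protocol. So by (ii), the event
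$G=\{|N^{-1}\ln R-D^{\rm b}|\le\delta/2\}$ satisfies $\E(R\mathbf 1_{G^c})\to0$
and $\E(R\mathbf 1_G)\to1$. It remains to study the sample mean of $R\mathbf 1_G$.

If $n\ge\rme^{N(D^{\rm b}+\delta)}$, its variance is at most $\rme^{-N\delta/2}$,
so it tends to $1$. If $n\le\rme^{N(D^{\rm b}-\delta)}$, it vanishes outside an
event of probability at most $n\,\bQ(G)\le\rme^{-N\delta/2}$.
\end{proof}

\section{Appendix: Some technical results}\label{sec:app}

The first lemma is the weak maximal inequality on the integers.

\begin{lemma}\label{l:cover}
Let $a_0,\dots,a_{n-1}\ge0$ and $c>0$. The union of the intervals
$\{j,\dots,k\}$ such that $0\le j<k\le n$ and $\sum_{j\le l<k}a_l\ge c(k-j)$ has
at most $\frac4c\sum_la_l$ points.
\end{lemma}

\begin{proof}
In a minimal subfamily with the same union, each point belongs to at most two
intervals. Each interval has at most $2(k-j)\le\frac2c\sum_{j\le l<k}a_l$ points.
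\end{proof}

The second lemma bounds the cost of a block of steep bonds, even when $\Phi$ is
singular.

\begin{lemma}\label{l:connector}
Given $K$ and $n_0$, there is $c>0$ such that, for every unit vector $e$ and all
points $z_1,\dots,z_K,z_1',\dots,z_K'\in\R^d$,
\[
\int_{\{u_1,\dots,u_{n_0}\ {\rm steep}\}}
\exp\Big(-\sum_{a=1}^{n_0-1}\sum_{l=1}^K
\big(\Phi(q_a-z_l)+\Phi(q_{n_0}-q_a-z_l')\big)\Big)d\sigma^{\otimes n_0}\ge c .
\]
\end{lemma}

\begin{proof}
Each of $q_a$ and $q_{n_0}-q_a$ is a sum of at least one bond. By conditioning on
all its bonds but one, we see that it lies in a given ball of radius $\delta$ with
probability at most $C\delta^{d-1}$. So for some $\delta>0$ independent of the
points, all the arguments of $\Phi$ have norm at least $\delta$ on half of the
domain of integration. The exponent is bounded there.
\end{proof}

The last lemma is Crooks' relation~\cite{Crooks99}, in the form used above. Take
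$b=0$. Let $\bQ$ be the law on $[0,t_1]$ of (CL) started from $\mu^{f(0)}$. Let
$\bQ^{\rm b}$ be the law of $(q'(t_1-t),-p'(t_1-t))_{t\le t_1}$, where $(q',p')$
solves (CL) with the force $f(t_1-\cdot)$ and starts from $\mu^{f(t_1)}$.

\begin{lemma}\label{l:crooks}
We have
\[
\frac{d\bQ^{\rm b}}{d\bQ}=\frac{Z_N(f(0))}{Z_N(f(t_1))}
\exp\Big(\int_0^{t_1}q_N(t)\cdot df(t)\Big).
\]
\end{lemma}

\begin{proof}
Suppose first that $\Phi$ is smooth and $f$ is constant. The process started from
$\mu^f$ is then stationary, and its law is invariant under the reversal of time
and momenta~\cite[Proposition~3.2]{LRS12}. If $f$ is piecewise constant, we apply
this on each interval of constancy. At a jump from $f^-$ to $f^+$, we collect the
factor $d\mu^{f^+}/d\mu^{f^-}$, and the product of these factors is the stated
density.

In general, keep $N$ fixed. Approximate $f$ by its piecewise constant
interpolations. Approximate $\Phi$ by smooth nonnegative potentials, locally in
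$C^1$ on the set where it is finite. The canonical measures converge in total
variation. So do the forward and backward path laws, by Girsanov's theorem; in
case (S), we first stop the process when two beads come close, and use that beads
never coincide. The densities converge pointwise and are uniformly bounded, so
the identity passes to the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Beaton15} N.~R. Beaton, \emph{The critical pulling force for
self-avoiding walks}, J. Phys. A \textbf{48} (2015), 16FT03.

\bibitem{CD18} S.~Chatterjee and P.~Diaconis, \emph{The sample size required in
importance sampling}, Ann. Appl. Probab. \textbf{28} (2018), 1099--1135.

\bibitem{Crooks99} G.~E. Crooks, \emph{Entropy production fluctuation theorem and
the nonequilibrium work relation for free energy differences}, Phys. Rev. E
\textbf{60} (1999), 2721--2726.

\bibitem{Fix78} M.~Fixman, \emph{Simulation of polymer dynamics. I. General
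theory}, J. Chem. Phys. \textbf{69} (1978), 1527--1537.

\bibitem{GPV88} M.~Z. Guo, G.~C. Papanicolaou and S.~R.~S. Varadhan,
\emph{Nonlinear diffusion limit for a system with nearest neighbor interactions},
Comm. Math. Phys. \textbf{118} (1988), 31--59.

\bibitem{HW62} J.~M. Hammersley and D.~J.~A. Welsh, \emph{Further results on the
rate of convergence to the connective constant of the hypercubical lattice},
Quart. J. Math. Oxford \textbf{13} (1962), 108--110.

\bibitem{IV08} D.~Ioffe and Y.~Velenik, \emph{Ballistic phase of self-interacting
random walks}, in Analysis and Stochastics of Growth Processes and Interface
Models, Oxford Univ. Press, 2008, 55--79.

\bibitem{IV10} D.~Ioffe and Y.~Velenik, \emph{The statistical mechanics of
stretched polymers}, Braz. J. Probab. Stat. \textbf{24} (2010), 279--299.

\bibitem{Jar97} C.~Jarzynski, \emph{Nonequilibrium equality for free energy
differences}, Phys. Rev. Lett. \textbf{78} (1997), 2690--2693.

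\bibitem{Jar06} C.~Jarzynski, \emph{Rare events and the convergence of
exponentially averaged work values}, Phys. Rev. E \textbf{73} (2006), 046105.

\bibitem{Kesten63} H.~Kesten, \emph{On the number of self-avoiding walks},
J. Math. Phys. \textbf{4} (1963), 960--969.

\bibitem{LSU68} O.~A. Lady\v{z}enskaja, V.~A. Solonnikov and N.~N. Ural'ceva,
\emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LRS12} T.~Leli\`evre, M.~Rousset and G.~Stoltz, \emph{Langevin dynamics
with constraints and computation of free energy differences}, Math. Comp.
\textbf{81} (2012), 2071--2125; arXiv:1006.4914.

\bibitem{LO17} V.~Letizia and S.~Olla, \emph{Nonequilibrium isothermal
transformations in a temperature gradient from a microscopic dynamics}, Ann.
Probab. \textbf{45} (2017), 3987--4018; arXiv:1505.05002.

\bibitem{LZ88} T.~J. Lyons and W.~A. Zheng, \emph{A crossing estimate for the
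canonical process on a Dirichlet space and a tightness result}, Ast\'erisque
\textbf{157--158} (1988), 249--271.

\bibitem{Olla14} S.~Olla, \emph{Microscopic derivation of an isothermal
thermodynamic transformation}, in From Particle Systems to Partial Differential
Equations, Springer Proc. Math. Stat. \textbf{75}, 2014, 225--238.

\bibitem{Pincus76} P.~Pincus, \emph{Excluded volume effects and stretched polymer
chains}, Macromolecules \textbf{9} (1976), 386--388.

\bibitem{Pincus77} P.~Pincus, \emph{Dynamics of stretched polymer chains},
Macromolecules \textbf{10} (1977), 210--213.

\bibitem{RG12} P.~Rowghanian and A.~Y. Grosberg, \emph{Propagation of tension
along a polymer chain}, Phys. Rev. E \textbf{86} (2012), 011803.

\bibitem{SSW12} T.~Sakaue, T.~Saito and H.~Wada, \emph{Dragging a polymer in a
viscous fluid: steady state and transient}, Phys. Rev. E \textbf{86} (2012),
011804.

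\bibitem{Trem02} C.~Tremoulet, \emph{Hydrodynamic limit for interacting
Ornstein--Uhlenbeck particles}, Stochastic Process. Appl. \textbf{102} (2002),
139--158.

\bibitem{Yau91} H.-T. Yau, \emph{Relative entropy and hydrodynamics of
Ginzburg--Landau models}, Lett. Math. Phys. \textbf{22} (1991), 63--80.

\end{thebibliography}

\end{document}
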